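# On the Worst-Case Complexity of the Simplicial Branch-and-Bound Algorithm with ω-Subdivision

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simplicial algorithm with ω-subdivision is known to converge on convex maximization problems over polytopes, and is commonly regarded as faster than bisection. We show that, at a fixed tolerance, it can take exponentially many iterations in the number of constraints in dimension four, and doubly exponentially many in the dimension $n$ with at most $4n$ constraints. These bounds assume that the relaxations return vertex solutions, and the second necessarily uses exponentially long coefficients. We also show that Kuno's penalized relaxation, which admits a small constraint violation, removes this behavior. Its search tree has depth polynomial in $n$ and in the logarithms of the inverse tolerances and of a centering constant, regardless of the number of constraints.

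**Key words:** Global optimization, convex maximization, simplicial algorithm, ω-subdivision, worst-case complexity, exact penalty.

## 1 Introduction

Horst's simplicial algorithm [6] maximizes a convex function over a polytope by partitioning an enclosing simplex and solving a linear program on each piece. Two ways of refining the partition have long been in use. Bisection halves a longest edge, while ω-subdivision splits the simplex radially at the solution of the linear program. The latter has the better empirical reputation [21], but is much harder to analyze. Its convergence was established for the conical algorithm by Jaumard and Meyer [8] and Locatelli [16], and for the simplicial algorithm by Locatelli and Raber [17], who also obtained finiteness under additional assumptions [18]. Raber's thesis [19] gives both positive results and a counterexample in the wider setting of nonlinear constraints.

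In 2009, Kuno [12] moved the constraints of the linear program into a penalty term. This bounds the dual solutions, and was meant to permit a simple convergence proof based on nondegeneracy [7]. The approach was developed further in [14, 15, 13]. To our knowledge, these works give neither upper nor lower bounds on the worst-case number of iterations. It has thus remained unclear whether ω-subdivision can be much slower than bisection, and whether the penalty is more than a device of proof.

This paper answers both questions. Let $n\ge4$, and take any strictly convex objective function that is not constant on the vertices of the initial simplex. For a fixed positive tolerance and every integer $K\ge2$, we construct a polytope with at most $(K+2)n$ constraints on which the classical algorithm, branching at vertex solutions, needs at least
$$2^{\lfloor (N-1)/2\rfloor}-1\ \text{ iterations},\qquad N=K^{\lfloor (n-1)/3\rfloor}.$$
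For the squared Euclidean norm and $K=2$ this is doubly exponential in $n$, whereas bisection and complete vertex enumeration are singly exponential. With Kuno's penalty, in contrast, the number of iterations is polynomial in the inverse tolerances once the dimension and a centering constant are fixed. The same analysis bounds the classical algorithm in terms of a Hoffman constant. It follows that doubly exponential examples must have exponentially long coefficients. Our exponential examples for the squared norm in dimension four have polynomial size.

Our lower bound concerns a particular branching rule on problems that are easy for another rule. In this it differs from bounds valid for all branching rules, such as those in [4] for integer programs. A related slow progress along a single branch occurs in the chord algorithm [3]. Lemma 3.4 is inspired by the recursive linear programs of Ben-Tal and Nemirovski [2] and Allamigeon et al. [1]. The upper bound combines the use of dual solutions in [8, 12] with a determinant argument of the kind found in [11, 9].

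Section 2 describes the two versions of the algorithm. Section 3 proves the lower bound. Section 4 proves the upper bounds, shows that their dependence on the penalty is sharp, and closes with some remaining questions.

## 2 Convex maximization and two versions of the algorithm

We consider the problem
$$\left|\begin{array}{ll}\text{maximize}&f(\mathbf x)\\ \text{subject to}&\mathbf x\in D=\{\mathbf x\in\mathbb R^n\mid \mathbf A\mathbf x\le\mathbf b\},\end{array}\right.\tag{1}$$
where $\mathbf A$ has rows $\mathbf A_1,\dots,\mathbf A_m$.

**Assumption 2.1.** *An $n$-simplex $\Delta^1\supset D$ and a point $\mathbf x^0$ with $\mathbf A\mathbf x^0<\mathbf b$ are given. The function $f$ is convex on a neighborhood of $\Delta^1$, and $R=\max_{\Delta^1}f-\min_{\Delta^1}f$ is positive.*

Define the normalized slack vector $\mathbf s(\mathbf x)$ and the violation $\tau(\mathbf x)$ by
$$s_i(\mathbf x)=\frac{b_i-\mathbf A_i\mathbf x}{b_i-\mathbf A_i\mathbf x^0},\qquad \tau(\mathbf x)=\max\{0,-s_1(\mathbf x),\dots,-s_m(\mathbf x)\}.$$
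As in [12], where $\mathbf x^0=\mathbf 0$, a point is *σ-feasible* if $\tau(\mathbf x)\le\sigma$. The *centering constant* is
$$\kappa=\max\{s_i(\mathbf x)\mid \mathbf x\in\Delta^1,\ 1\le i\le m\}\le 1+\frac{\operatorname{diam}\Delta^1}{\operatorname{dist}(\mathbf x^0,\partial D)}.\tag{2}$$

### The relaxations

For an $n$-simplex $\Delta\subset\Delta^1$, let $g_\Delta$ be the affine function agreeing with $f$ at its vertices. By convexity, $f\le g_\Delta\le g_{\Delta'}$ on $\Delta$ whenever $\Delta\subset\Delta'$. The *classical algorithm* solves
$$\mathrm P(\Delta):\quad\text{maximize } g_\Delta(\mathbf x)\ \text{ subject to }\mathbf x\in D\cap\Delta.$$
Given $\sigma>0$, the *modified algorithm* sets $M=R/\sigma$ and solves
$$\mathrm Q(\Delta):\quad\text{maximize } g_\Delta(\mathbf x)-M\tau(\mathbf x)\ \text{ subject to }\mathbf x\in\Delta.$$
This is Kuno's relaxation, with $M$ chosen to be unaffected by adding a constant to $f$. In either version, let $\beta(\Delta)$ be the optimal value and $\boldsymbol\omega(\Delta)$ the solution returned. The barycentric coordinates of a point in $\Delta$ are called its *weights*. A *child* of $\Delta$ is obtained by substituting $\boldsymbol\omega(\Delta)$ for one vertex at which $\boldsymbol\omega(\Delta)$ has positive weight.

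For lower bounds we assume that $\boldsymbol\omega(\Delta)$ is a *vertex solution*, that is, an extreme point of the optimal set. This is what the simplex method returns for $\mathrm P(\Delta)$. The upper bounds allow any optimal solution.

### Iterations and depth

Fix a tolerance $\varepsilon>0$. The algorithm starts with the list $\{\Delta^1\}$ and solves the relaxation of every simplex entering the list. The incumbent $\mathbf x^*$ maximizes $f-M\tau$ among $\mathbf x^0$ and the solutions found so far, and $\gamma$ denotes its value. In the classical algorithm, $\tau$ vanishes at all these points.

As long as the list is nonempty, a simplex $\Delta$ is removed from it by an arbitrary selection rule. If $\beta(\Delta)\le\gamma+\varepsilon$, it is discarded. Otherwise it is subdivided and its children enter the list. Each subdivision counts as one *iteration*.

At termination, $f(\mathbf x^*)\ge\gamma\ge\max_Df-\varepsilon$. The point $\mathbf x^*$ is feasible in the classical algorithm. It is σ-feasible in the modified one, since $M\tau(\mathbf x^*)\le f(\mathbf x^*)-f(\mathbf x^0)\le R$.

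The *depth* is the largest length $J$ of a sequence $\Delta^1\supset\dots\supset\Delta^J$ of subdivided simplices, each a child of its predecessor. The number of iterations is at most $(n+1)^J$.

## 3 Worst case of the classical ω-subdivision

We shall keep all but three vertices of $\Delta^1$ fixed. The other three approach the fixed face through many scales, and fall into two classes. Feasibility forces both classes to carry weight in $\boldsymbol\omega$, and this makes the tree branch repeatedly.

### Coordinates near a face

Let $n\ge4$ and $d=n-3$. Suppose that $f$ is strictly convex and not constant on the vertices of $\Delta^1$. Name these vertices $\mathbf v_0,\dots,\mathbf v_d,\mathbf w_1,\mathbf w_2,\mathbf w_3$ so that $f(\mathbf v_0)\ne f(\mathbf v_1)$. Denote the corresponding barycentric coordinates by $\pi_0,\dots,\pi_d,z_1,z_2,z_3$. We call $h=z_1+z_2+z_3$ the *height*, and write $g=g_{\Delta^1}$.

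Choose $\mathbf p$ in the relative interior of $\operatorname{conv}\{\mathbf v_0,\dots,\mathbf v_d\}$. Since $g$ is not constant on this face, there is an affine coordinate system $(\mathbf y,\mathbf z)\in\mathbb R^d\times\mathbb R^3$ with origin $\mathbf p$ and $y_d=g-g(\mathbf p)$. Fix $0<\varepsilon<g(\mathbf p)-f(\mathbf p)$. For sufficiently small $\rho\in(0,\varepsilon/2]$, the polytope
$$U=\{\mathbf x\mid \mathbf y\in[0,\rho]^d,\ \mathbf z\ge\mathbf 0,\ h\le\rho\}$$
satisfies
$$\pi_i(\mathbf x)>\tfrac12\pi_i(\mathbf x')>0,\qquad f(\mathbf x)\le g(\mathbf p)-\varepsilon\qquad(\mathbf x,\mathbf x'\in U,\ 0\le i\le d).\tag{3}$$
In particular, $U\subset\Delta^1$ and $\rho<\min\{1,R\}$.

The function $\delta=g-f$ lies between $0$ and $R$ on $\Delta^1$, vanishes at its vertices, and is at least $\varepsilon$ on $U$. If $\mathbf x$ has weights $\lambda_j$ at the vertices $\mathbf u_j$ of $\Delta$, then
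$$g_\Delta(\mathbf x)=g(\mathbf p)+y_d(\mathbf x)-\sum_j\lambda_j\delta(\mathbf u_j).\tag{4}$$

Our running example, the *norm problem*, has $f(\mathbf x)=\|\mathbf x\|^2$ and $\Delta^1=\operatorname{conv}\{\mathbf 0,\mathbf e_1,\dots,\mathbf e_n\}$. Here $R=1$, and we take
$$z_j=x_{d+j},\quad y_i=x_i-\frac1{2d}\ \ (i<d),\quad y_d=\sum_{i=1}^nx_i-\frac12,\quad \varepsilon=\frac1{10},\quad\rho=\frac1{10n^2}.$$
On $U$, each $\pi_i$ differs from $\pi_i(\mathbf p)$ by at most one fifth of that value. Hence $f\le0.36+\rho^2$ on $U$. Since $g(\mathbf p)=1/2$, condition (3) holds.

### Chains and branching

A *chain* is a finite system of inequalities
$$y_i\le h+\ell(h,y_1,\dots,y_{i-1}),$$
with at least one for each $i=1,\dots,d$, where each $\ell$ is affine with nonnegative coefficients and constant term. For $h\ge0$, its *greedy solution* $\mathbf Y(h)$ is obtained by setting $y_1,\dots,y_d$ in turn to their least upper bounds. This vector is nonnegative and nondecreasing in $h$, and every solution satisfies $\mathbf y\le\mathbf Y(h)$. Put $\psi=Y_d$.

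**Definition 3.1.** A chain *has $N$ steps* if there are $\theta\in(0,1/4]$ and $0<h_0<\dots<h_{N-1}\le\rho/2$ such that $\mathbf Y(h_{N-1})\in[0,\rho]^d$ and
$$h_{k-1}\le\theta h_k,\qquad \psi(h_k)\ge\psi(h_{k-1})+4R\theta\qquad(1\le k<N).$$

Given such a chain, put
$$\zeta=\theta h_0/2,\qquad \xi=z_1+z_2-\zeta(1-h),\qquad \eta=z_3-\zeta(1-h),$$
and define
$$D=\{\mathbf x\in U\mid \xi\ge0,\ \eta\ge0,\ (h,\mathbf y)\text{ satisfies the chain}\}.\tag{5}$$
This description has $2n$ inequalities besides those of the chain. Since $\zeta\le\rho/16$, the set $D$ contains the box $\mathbf y\in[0,\rho/2]^d$, $\mathbf z\in[\rho/4,\rho/3]^3$. Let $\mathbf x^0$ be the center of this box, and let $B$ be a ball about $\mathbf x^0$ inside it. Neither depends on the chain.

A point of $\Delta^1$ of height at least $h_0$ is of *class I* if $\eta=0$, and of *class II* if $\xi=0$. As $\xi+\eta\ge h-2\zeta\ge h/2$, the classes are disjoint. Moreover, $\xi\ge h/2$ in class I and $\eta\ge h/2$ in class II. At each $\mathbf v_i$, both $\xi$ and $\eta$ equal $-\zeta$.

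Call an $n$-simplex *admissible* if its vertices are $\mathbf v_0,\dots,\mathbf v_d$ and three *mobile* vertices in $D\cup\{\mathbf w_1,\mathbf w_2,\mathbf w_3\}$, two of one class and one of the other. The simplex $\Delta^1$ is admissible. In an admissible simplex, the $\mathbf z$-vectors of the mobile vertices form a basis of $\mathbb R^3$. The weights of a point $\mathbf x$ at these vertices are the coefficients of $\mathbf z(\mathbf x)$ in this basis.

**Lemma 3.2.** *Let $\Delta$ be admissible, with a mobile vertex of height at least $h_k$, where $2\le k<N$. Let $\boldsymbol\omega$ be a vertex solution of $\mathrm P(\Delta)$. Then:*

*(i) $\beta(\Delta)>\max_Df+\varepsilon$ and $h(\boldsymbol\omega)>h_{k-2}$;*

*(ii) $\boldsymbol\omega$ has positive weight at a mobile vertex of each class;*

*(iii) $\boldsymbol\omega$ is of class I or II.*

*Proof.* Let $\mathbf u$ be the given mobile vertex and $\mathbf u'$ one of the other class. The numbers
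$$\lambda=h_{k-1}/h(\mathbf u),\qquad\lambda'=\theta h_0/h(\mathbf u')$$
are at most $\theta$. Define a point $\mathbf x$ by
$$\mathbf y(\mathbf x)=\mathbf Y(h_{k-1}),\qquad \mathbf z(\mathbf x)=\lambda\mathbf z(\mathbf u)+\lambda'\mathbf z(\mathbf u').$$
Its height $h_{k-1}+\theta h_0$ lies in $[h_{k-1},\rho]$, so $\mathbf x$ belongs to $U$ and satisfies the chain. Its weight at $\mathbf v_i$ in $\Delta$ is
$$\pi_i(\mathbf x)-\lambda\pi_i(\mathbf u)-\lambda'\pi_i(\mathbf u').$$
This is positive by (3), because $\lambda+\lambda'\le1/2$ and $\pi_i(\mathbf w_j)=0$. Thus $\mathbf x\in\Delta$. To each of $\xi(\mathbf x)$ and $\eta(\mathbf x)$, one of $\mathbf u,\mathbf u'$ contributes at least $\theta h_0/2=\zeta$, the other contributes zero, and the $\mathbf v_i$ together contribute at least $-\zeta$. Hence $\mathbf x\in D$, and (4) gives
$$g_\Delta(\boldsymbol\omega)\ge g_\Delta(\mathbf x)\ge g(\mathbf p)+\psi(h_{k-1})-2R\theta\ge g(\mathbf p)+\psi(h_{k-2})+2R\theta.\tag{6}$$
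The first assertion of (i) follows from (3). The second follows from $g_\Delta(\boldsymbol\omega)\le g(\mathbf p)+\psi(h(\boldsymbol\omega))$ and the monotonicity of $\psi$.

Let $w$ be the total weight of $\boldsymbol\omega$ at the mobile vertices lying in $D$. By (4) and (6),
$$g(\mathbf p)<g_\Delta(\boldsymbol\omega)\le g(\mathbf p)+\rho-w\varepsilon,$$
so $w<1/2$. As above, (3) shows that $\boldsymbol\omega$ has positive weight at every $\mathbf v_i$. These vertices contribute negatively to both $\xi(\boldsymbol\omega)$ and $\eta(\boldsymbol\omega)$. Since both values are nonnegative, (ii) follows.

Finally, suppose that $\xi(\boldsymbol\omega)$ and $\eta(\boldsymbol\omega)$ are both positive. Take two mobile vertices $\mathbf u_1,\mathbf u_2$ of positive weight. Keep $\mathbf y$ fixed and move $\mathbf z$ by a small multiple, of either sign, of the nonzero vector
$$\mathbf z(\mathbf u_1)/h(\mathbf u_1)-\mathbf z(\mathbf u_2)/h(\mathbf u_2).$$
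The weight at the third mobile vertex is unchanged, and all other weights stay positive. The point therefore stays in $\Delta$. It also stays in $D$, since $h$ and $\mathbf y$ are unchanged and $\xi,\eta$ remain positive. This contradicts the fact that $\boldsymbol\omega$ is a vertex of $D\cap\Delta$, and proves (iii). □

**Proposition 3.3.** *If the chain has $N$ steps, the classical algorithm with vertex solutions takes at least $2^{\lfloor(N-1)/2\rfloor}-1$ iterations on the polytope (5), under every selection rule.*

*Proof.* We may assume that the algorithm terminates. Consider a generated admissible simplex whose mobile vertices all have height at least $h_k$. We prove by induction on $k$ that it and its descendants account for at least $2^{\lfloor k/2\rfloor}-1$ iterations. There is nothing to prove for $k<2$.

Let $k\ge2$, and let $\mathbf u^*$ be the mobile vertex that is alone in its class. Since always $\gamma\le\max_Df$, Lemma 3.2(i) shows that the simplex is subdivided. If $\boldsymbol\omega$ is not in the class of $\mathbf u^*$, use (ii) to pass to a child in which $\boldsymbol\omega$ replaces a vertex of its own class. This child is admissible, $\mathbf u^*$ is still alone in its class, and all mobile heights are at least $h_{k-2}$. Because $\mathbf u^*$ is retained, the lemma applies again with the same $k$.

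Repeating this, we eventually reach a subdivided simplex for which $\boldsymbol\omega$ is in the class of $\mathbf u^*$. By (ii), one child replaces $\mathbf u^*$ and another replaces a vertex of the opposite class. Both are admissible, with all mobile heights at least $h_{k-2}$. The number of iterations is therefore at least
$$1+2\bigl(2^{\lfloor(k-2)/2\rfloor}-1\bigr)=2^{\lfloor k/2\rfloor}-1.$$
It remains to apply this to $\Delta^1$ with $k=N-1$. □

### Chains with many steps

A chain with $N$ steps and $N+d-1$ inequalities can be written down directly. Put
$$\nu=\frac{\rho}{2N},\qquad\theta=\frac{\nu}{4R},\qquad h_k=\frac\rho2\,\theta^{N-1-k},$$
and take
$$y_i\le h\quad(i<d),\qquad y_d\le h+\nu\,(j+h/h_j)\quad(0\le j<N).\tag{7}$$
For $j<k$ we have $h_k/h_j\ge4^{k-j}\ge k-j+1$. Hence $\psi(h_k)=h_k+\nu(k+1)$, and Definition 3.1 is satisfied.

The variables $y_1,\dots,y_{d-1}$ can be used to obtain exponentially many steps. By a *homogeneous chain* with scalar inputs $u,v\ge0$, we mean a system bounding each variable from above by nonnegative linear combinations of $u$, $v$ and earlier variables. Its *output* $\phi(u,v)$ is the greedy value of the last variable. The output is nondecreasing and positively homogeneous.

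**Lemma 3.4.** *Let $K,G\ge2$ and $L\ge1$ be integers, let $t>1$, and put $N=K^L$. There exist a homogeneous chain with $3L-2$ variables and $K$ inequalities per variable, and integers $0=p_0<\dots<p_{N-1}$ with consecutive differences at least $G$, such that*
$$t^k\le\phi(t^{p_k},1)\le4^Lt^k\qquad(0\le k<N).$$

*Proof.* All minima below are over $i=0,\dots,K-1$. For $L=1$, take $p_k=kG$ and
$$\phi(u,v)=\min_i\,t^i(t^{-iG}u+v).$$
At $(t^{kG},1)$ every term is at least $t^k$, and the term $i=k$ equals $2t^k$.

Suppose that $\phi$ and the $p_k$ have been constructed for $L$. Put $T=p_{N-1}$, so that $T\ge(N-1)G\ge\max\{N,G\}$. Define
$$u'=\min_i\bigl(t^{-iT}u+t^{iT}v\bigr),\qquad v'=\min_i\bigl(t^{-(i+1)T}u+t^{iT}v\bigr),$$
$$\phi'(u,v)=\min_i\,t^{iN}\bigl(t^{-iT}\phi(u',v')+v\bigr).$$
This is the output of a homogeneous chain with three more variables, each having $K$ inequalities. For $0\le j<K$ and $0\le k<N$, let $p'_{jN+k}=2jT+p_k$. Consecutive differences are again at least $G$.

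Set $u=t^{2jT+p_k}$ and $v=1$. Then
$$t^{jT+p_k}\le u'\le2t^{jT+p_k},\qquad t^{jT}\le v'\le2t^{jT}.$$
The upper bounds come from $i=j$. For the lower bound on $u'$, use the first summand when $i\le j$ and the second when $i>j$. For that on $v'$, use the first when $i<j$ and the second when $i\ge j$. By monotonicity and homogeneity,
$$t^{jT+k}\le\phi(u',v')\le2\cdot4^Lt^{jT+k}.$$
In the minimum defining $\phi'$, the term $i=j$ is at most $4^{L+1}t^{jN+k}$. A term with $i\le j$ is at least $t^{iN+(j-i)T+k}\ge t^{jN+k}$. A term with $i>j$ is at least $t^{(j+1)N}\ge t^{jN+k}$. This completes the induction. □

**Theorem 3.5.** *Let $\Delta^1$ be an $n$-simplex with $n\ge4$. Let $f$ be strictly convex on a neighborhood of $\Delta^1$ and not constant on its vertices. There exist $\varepsilon>0$ and a ball $B$ with the following property. For every integer $K\ge2$, there is a polytope $D$ with $B\subset D\subset\Delta^1$, defined by at most $K(n-3)+2n$ inequalities, on which the classical algorithm with tolerance $\varepsilon$ and vertex solutions takes at least*
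$$2^{\lfloor(N-1)/2\rfloor}-1,\qquad N=K^{\lfloor(n-1)/3\rfloor},$$
*iterations under every selection rule. For the norm problem one may take $\varepsilon=1/10$ in every dimension.*

*Proof.* Put $L=\lfloor(n-1)/3\rfloor$, so that $3L-2\le d$. Let $t=4^{L+1}$ and $\nu=\rho t^{-N}$. Choose $G\ge2$ so that $\theta=t^{-G}\le\nu/(4R)$; in particular, $\theta\le1/4$.

Take the system of Lemma 3.4 with $v=1$. Rescale its last variable so that the output is multiplied by $\nu$. At $u=t^{p_0},\dots,t^{p_{N-1}}$, the outputs are now at most $\rho/4$, and their consecutive differences are at least
$$\nu(t^k-4^Lt^{k-1})>\nu\ge4R\theta.$$
Rescale the other variables so that their greedy values at these inputs are less than $\rho$. Rescaling preserves the nonnegativity of the coefficients.

Identify the variables with the last $3L-2$ coordinates of $\mathbf y$. For a parameter $\alpha>0$, substitute $u=h/\alpha$ and add $h$ to every right-hand side. Impose $y_i\le h$ on the unused coordinates. The result is a chain with at most $Kd$ inequalities.

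Put $h_k=\alpha t^{p_k}$, so that $h_{k-1}\le\theta h_k$. As $\alpha\to0$, the added terms tend to zero, and $\mathbf Y(h_k)$ tends to the rescaled greedy values above, with zeros in the unused coordinates. For small $\alpha$, the chain therefore has $N$ steps. Proposition 3.3 completes the proof. □

**Corollary 3.6.** *Consider the norm problem with $\varepsilon=1/10$, and the classical algorithm with vertex solutions.*

*(i) For $n=4$ and every $m\ge10$, some instance with $m$ constraints and rational coefficients of $O(m\log m)$ bits takes at least $2^{\lfloor(m-9)/2\rfloor}-1$ iterations.*

*(ii) There are instances with at most $4n$ constraints that take $2^{2^{n/3-O(1)}}$ or more iterations as $n\to\infty$.*

*With longest-edge bisection in place of ω-subdivision, every instance of the norm problem takes fewer than $2^{11n}$ iterations.*

*Proof.* For (i), use the chain (7) with $N=m-8$. For (ii), take $K=2$ in Theorem 3.5.

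By Kearfott's theorem [10], $jn$ successive longest-edge bisections multiply the diameter of an $n$-simplex by at most $(\sqrt3/2)^j$. After $11n$ bisections we thus have, on $\Delta$,
$$g_\Delta-f\le(\operatorname{diam}\Delta)^2\le2(3/4)^{11}<1/10.$$
Such a simplex either misses $D$ or satisfies $\beta(\Delta)\le f(\boldsymbol\omega(\Delta))+\varepsilon$, and is discarded. □

**Remark 3.7.** After an arbitrarily small linear perturbation of $f$, these lower bounds hold for every exact linear programming solver. Fix $D$. Only countably many simplices can be reached by repeated subdivision at vertices of the sets $D\cap\Delta$. Hence, for almost every $\mathbf c$, all their relaxations for $f(\mathbf x)+\mathbf c^{\mathsf T}\mathbf x$ have unique solutions. If $|\mathbf c^{\mathsf T}\mathbf x|\le R\theta/2$ on $\Delta^1$, the perturbation uses up at most half of the margin $2R\theta$ in (6). The proofs of Lemma 3.2 and Proposition 3.3 then apply unchanged.

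## 4 Complexity of the modified ω-subdivision

We return to an arbitrary problem satisfying Assumption 2.1. Neither strict convexity nor smoothness is needed in this section.

### A bound on the depth

A long branch will give rise to a large matrix of small rank that is nearly triangular. The next lemma limits the order of such a matrix.

**Lemma 4.1.** *Let $\Lambda\ge R\ge\varepsilon_1\ge\dots\ge\varepsilon_E\ge\varepsilon>0$. Let $\mathbf Z$ be an $E\times E$ matrix of rank at most $r$, with entries at most $\Lambda$ in absolute value, such that*
$$Z_{ii}\ge\varepsilon_i,\qquad |Z_{ij}|\le\varepsilon_i-\varepsilon_j\quad(i<j).$$
*Then, for every $q\ge3$,*
$$E\log q\le2r\log\frac{q\sqrt r\,\Lambda}{R}+2qr^{3/2}\log\frac R\varepsilon.$$

*Proof.* Let $W$ be the span of the columns $\mathbf Z_j$, and let $C=\{\mathbf v\in W\mid\|\mathbf v\|_\infty\le1\}$. For a compact set $S$ spanning $W$, define
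$$\Phi(S)=\max\bigl\{\det\mathbf X\mid\mathbf X\in\operatorname{conv}\{\mathbf v\mathbf v^{\mathsf T}\mid\mathbf v\in S\}\bigr\}>0.$$
Determinants and inverses here are those of operators on $W$. Put $\theta=1/(q\sqrt r)$ and, for $j\ge i$,
$$c_{ij}=\varepsilon_i-\varepsilon_j+\theta\varepsilon_j\ge\theta\varepsilon_i.$$
Define
$$S_i=C\cup\{\mathbf Z_j/c_{ij}\mid j\ge i\},\qquad S_i'=C\cup\{\mathbf Z_j/c_{ij}\mid j>i\}.$$

Let $\mathbf X$ attain $\Phi(S_i')$. Every vector in $S_i'$ has $i$th component at most one in absolute value, so $X_{ii}\le1$. The vector $\mathbf v=\mathbf Z_i/c_{ii}$ has $v_i\ge1/\theta$. By the Cauchy–Schwarz inequality, $\mathbf v^{\mathsf T}\mathbf X^{-1}\mathbf v\ge v_i^2/X_{ii}\ge q^2r$. Therefore
$$\Phi(S_i)\ge\det\frac{r\mathbf X+\mathbf v\mathbf v^{\mathsf T}}{r+1}\ge\Bigl(\frac r{r+1}\Bigr)^r(1+q^2)\det\mathbf X\ge q\,\Phi(S_i').\tag{8}$$

For $j>i$, Bernoulli's inequality gives
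$$\frac{c_{ij}}{c_{i+1,j}}\le1+\frac{\varepsilon_i-\varepsilon_{i+1}}{\theta\varepsilon_{i+1}}\le\Bigl(\frac{\varepsilon_i}{\varepsilon_{i+1}}\Bigr)^{1/\theta}.$$
Each vector of $S_{i+1}$ is thus a vector of $S_i'$ multiplied by a positive number no larger than the last expression. It follows that
$$\Phi(S_{i+1})\le(\varepsilon_i/\varepsilon_{i+1})^{2r/\theta}\,\Phi(S_i').\tag{9}$$

Since $S_E'=C$ and $S_1\subset(\Lambda/(\theta\varepsilon_1))C$, inequalities (8) and (9) yield
$$q^E\le\Bigl(\frac\Lambda{\theta\varepsilon_1}\Bigr)^{2r}\Bigl(\frac{\varepsilon_1}\varepsilon\Bigr)^{2r/\theta}.$$
The right-hand side increases with $\varepsilon_1$. Replace $\varepsilon_1$ by $R$ and take logarithms. □

**Theorem 4.2.** *Under Assumption 2.1, let $0<\varepsilon\le R$, $\sigma>0$ and $r=n+2$. For every $q\ge3$, the depth of the modified algorithm is at most*
$$r+\frac1{\log q}\left[2r^2\log\Bigl(q\sqrt r\Bigl(1+\frac\kappa\sigma\Bigr)\Bigr)+2qr^{5/2}\log\frac R\varepsilon\right].\tag{10}$$
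*In particular, it is $O\bigl(n^2\log(r(1+\kappa/\sigma))+n^{5/2}\log(R/\varepsilon)\bigr)$, independently of $m$.*

*Proof.* Consider subdivided simplices $\Delta^1\supset\dots\supset\Delta^J$, each a child of its predecessor. Denote their interpolants, optimal values and solutions by $g^k$, $\beta^k$ and $\boldsymbol\omega^k$. Let $\gamma$ be the incumbent value when $\Delta^J$ is subdivided. Then
$$\gamma+R\ge\beta^1\ge\dots\ge\beta^J>\gamma+\varepsilon,\qquad f(\boldsymbol\omega^k)-M\tau(\boldsymbol\omega^k)\le\gamma.\tag{11}$$

Write $\mathbf 1$ for the all-ones vector. We have
$$-M\tau(\mathbf x)=\min\{\boldsymbol\mu^{\mathsf T}\mathbf s(\mathbf x)\mid\boldsymbol\mu\ge\mathbf 0,\ \mathbf 1^{\mathsf T}\boldsymbol\mu\le M\}.\tag{12}$$
By linear programming duality, for each $l$ there is $\boldsymbol\mu_l\ge\mathbf 0$ with $\mathbf 1^{\mathsf T}\boldsymbol\mu_l\le M$ such that
$$g^l(\mathbf x)+\boldsymbol\mu_l^{\mathsf T}\mathbf s(\mathbf x)\le\beta^l\qquad(\mathbf x\in\Delta^l).\tag{13}$$
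By (12), equality holds at $\boldsymbol\omega^l$. The left-hand side is affine, so equality also holds at every vertex where $\boldsymbol\omega^l$ has positive weight.

Consider the matrix with entries
$$\Gamma_{lk}=\boldsymbol\mu_l^{\mathsf T}\mathbf s(\boldsymbol\omega^k)+M\tau(\boldsymbol\omega^k).$$
Its $k$th column depends linearly on $(1,\boldsymbol\omega^k,\tau(\boldsymbol\omega^k))$, so its rank is at most $r$. Since $\beta^k>\gamma\ge f(\mathbf x^0)$, we have $M\tau(\boldsymbol\omega^k)=g^k(\boldsymbol\omega^k)-\beta^k\le R$. Hence
$$0\le\Gamma_{lk}\le M\kappa+R=R(1+\kappa/\sigma).$$
For $k\ge l$, inequality (13) and $g^l(\boldsymbol\omega^k)\ge g^k(\boldsymbol\omega^k)$ give
$$\Gamma_{lk}\le\beta^l-g^k(\boldsymbol\omega^k)+M\tau(\boldsymbol\omega^k)=\beta^l-\beta^k.\tag{14}$$

Among any $r$ consecutive indices there are $k<l$ such that $\boldsymbol\omega^k$ is a vertex of $\Delta^l$ at which $\boldsymbol\omega^l$ has positive weight. Indeed, if no such pair occurs among the first $n+1$ indices, each of those subdivisions removes a vertex of the first simplex of the block. The last simplex then has only vertices created within the block, and one of them has positive weight. For such a pair, equality in (13) and (11) give
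$$\Gamma_{lk}=\beta^l-f(\boldsymbol\omega^k)+M\tau(\boldsymbol\omega^k)\ge\beta^l-\gamma.\tag{15}$$

We may assume $J\ge r$. Choose such a pair $k_i<l_i$ in each of $E=\lfloor J/r\rfloor$ successive disjoint blocks, and put
$$Z_{ij}=\Gamma_{l_ik_j},\qquad\varepsilon_i=\beta^{l_i}-\gamma.$$
By (15), $Z_{ii}\ge\varepsilon_i$. For $i<j$, (14) gives $0\le Z_{ij}\le\beta^{l_i}-\beta^{k_j}\le\varepsilon_i-\varepsilon_j$. Lemma 4.1 applies with $\Lambda=R(1+\kappa/\sigma)$, and $J<r(E+1)$ yields (10). The last assertion is the case $q=3$. □

By (2), $\kappa$ is bounded over all polytopes between $B$ and $\Delta^1$. On the instances of Theorem 3.5, the modified algorithm with any fixed $\sigma$ therefore takes a number of iterations bounded independently of $K$.

### Exactness of the penalty

We next show that a single finite penalty is exact for all simplices of the classical algorithm, however thin they become. The reason is that every newly created vertex is feasible.

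For a set $V$ of vertices of $\Delta^1$, let $\mathbf S_V$ be the matrix with columns $\mathbf s(\mathbf v)$, $\mathbf v\in V$. Hoffman's theorem [5] bounds the distance to the solution set of a consistent system of linear inequalities by its largest violation, times a constant depending only on the coefficient matrix. For $\mathbf c\ge\mathbf 0$, the system
$$\mathbf S_V\boldsymbol\lambda'+\mathbf c\ge\mathbf 0,\qquad\boldsymbol\lambda'\ge\mathbf 0\tag{16}$$
is consistent. Hence there is a constant $H\ge1$, independent of $V$ and $\mathbf c$, with the following property. If $\boldsymbol\lambda\ge\mathbf 0$, $\tau\ge0$ and $\mathbf S_V\boldsymbol\lambda+\mathbf c\ge-\tau\mathbf 1$, then (16) has a solution with $\|\boldsymbol\lambda'-\boldsymbol\lambda\|_1\le H\tau$.

One may take $H$ to be $(n+1)^2$ times the largest absolute entry in the inverse of a nonsingular square submatrix of any of the coefficient matrices in (16) [20, Theorem 10.5]. Thus, if the numbers $s_i(\mathbf v)$ at the vertices of $\Delta^1$ are rationals of at most $\ell$ bits, Cramer's rule gives
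$$\log H=O(n^2\ell).\tag{17}$$

**Proposition 4.3.** *Suppose that $D\cap\Delta\ne\emptyset$, and that each vertex of $\Delta$ is a vertex of $\Delta^1$ or a point of $D$. If $\beta$ is the optimal value of $\mathrm P(\Delta)$, then*
$$g_\Delta(\mathbf x)\le\beta+HR\,\tau(\mathbf x)\qquad(\mathbf x\in\Delta).$$
*Consequently, $\mathrm P(\Delta)$ and $\mathrm Q(\Delta)$ have the same optimal value if $M\ge HR$, and the same optimal set if $M>HR$.*

*Proof.* Let $V$ consist of the vertices shared by $\Delta$ and $\Delta^1$, and let $\mathbf u$ range over the other vertices of $\Delta$. Write
$$\mathbf x=\sum_{\mathbf v\in V}\lambda_{\mathbf v}\mathbf v+\sum_{\mathbf u}\lambda_{\mathbf u}\mathbf u$$
in terms of its weights. The vector $\mathbf c=\sum_{\mathbf u}\lambda_{\mathbf u}\mathbf s(\mathbf u)$ is nonnegative, and $\mathbf S_V\boldsymbol\lambda_V+\mathbf c=\mathbf s(\mathbf x)\ge-\tau(\mathbf x)\mathbf 1$. Choose a solution $\boldsymbol\lambda'$ of (16) with $\|\boldsymbol\lambda'-\boldsymbol\lambda_V\|_1\le H\tau(\mathbf x)$.

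Either the numbers $\lambda'_{\mathbf v},\lambda_{\mathbf u}$ all vanish, or after normalization they are the weights of a point of $D\cap\Delta$. In both cases,
$$\sum_{\mathbf v\in V}\lambda'_{\mathbf v}(f(\mathbf v)-\beta)+\sum_{\mathbf u}\lambda_{\mathbf u}(f(\mathbf u)-\beta)\le0.$$
Since $|f(\mathbf v)-\beta|\le R$, we obtain
$$g_\Delta(\mathbf x)-\beta\le\sum_{\mathbf v\in V}(\lambda_{\mathbf v}-\lambda'_{\mathbf v})(f(\mathbf v)-\beta)\le HR\,\tau(\mathbf x).\qquad\square$$

Every simplex generated by the classical algorithm satisfies the hypotheses. A run of that algorithm is therefore a run of the modified algorithm with $\sigma=1/H$. In particular, the uniformly bounded multipliers that [12] obtains by changing the relaxation already exist for the original one, with a bound depending on the instance.

**Corollary 4.4.** *For $0<\varepsilon\le R$, the depth of the classical algorithm is bounded by (10) with $H$ in place of $1/\sigma$. If the normalized slacks at the vertices of $\Delta^1$ are rationals of at most $\ell$ bits, the depth is $O(n^4\ell+n^{5/2}\log(R/\varepsilon))$.*

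The second assertion uses (17) and $\log\kappa=O(\ell)$. It shows that rational instances as in Corollary 3.6(ii) must have exponentially long data. Finally, the upper and lower bounds meet in their dependence on the penalty.

**Corollary 4.5.** *Fix $n\ge4$ and consider the norm problem with $\varepsilon=1/10$, and with $B$ and $\mathbf x^0$ as in Section 3. Over all polytopes $D$ with $B\subset D\subset\Delta^1$, the worst-case number of iterations of the modified algorithm with vertex solutions is*
$$\exp\Theta\left(\frac{\log(1/\sigma)}{\log\log(1/\sigma)}\right)\qquad\text{as }\sigma\to0.$$

*Proof.* For the upper bound, take $q=\sqrt{\log(1/\sigma)}$ in (10), noting that $\kappa$ is bounded.

For the lower bound, use the chain (7). Its polytope has data of $O(N\log N)$ bits, so (17) gives $H\le N^{cN}$, with $c$ depending only on $n$. Choose the largest $N$ with $N^{cN}<1/\sigma$. Then $N=\Theta(\log(1/\sigma)/\log\log(1/\sigma))$ and $M>HR$. By Proposition 4.3 and induction along the tree, every run of the modified algorithm is a run of the classical one. Proposition 3.3 gives the bound. □

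Thus the penalty of [12] changes the worst case of the algorithm. With the objective, the initial simplex, an inscribed ball and the tolerances all fixed, the classical algorithm can take arbitrarily many iterations, while the modified one cannot. Our examples are ill-conditioned and assume exact arithmetic, so they do not conflict with the good performance observed in practice.

Several questions remain. We do not know whether exponential growth in $m$ occurs in dimension three, or whether the classical algorithm admits any bound in terms of $m$, $n$ and $R/\varepsilon$ alone. We do not claim that the powers of $n$ in (10) are optimal. Nor do our proofs cover the ω-bisection and ω-$k$-section rules of [14, 15], whose subdivision points need not solve the relaxation.
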